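# Worst-case efficiency of high breakdown point estimators with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a regression model with independent errors, Statti, Sued and Yohai (2018) estimate functionals of the response distribution by keeping the observed responses and imputing the missing ones. We study how far any regular estimator can improve on their asymptotic variance. Let $\eta$ be the probability of observing a response. Assume standard smoothness conditions, finite Fisher information and an efficient regression fit; for other regular fits, our lower bounds are multiplied by the efficiency of the fit. If the influence function is bounded, nondecreasing, odd about some point and concave to its right, the efficiency is at least $2/(2+\eta)\ge 2/3$. This holds for every design, error law and missing mechanism in the model, and $2/3$ cannot be improved. For quantiles we find the exact worst case, which is $1-\eta/3$ for the median. The 10% trimmed mean always has efficiency above $1/2$. In contrast, the bisquare S-dispersion, and the Huber and Tukey functionals standardized by it, can have efficiency arbitrarily close to zero.

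**Keywords:** Asymptotic efficiency; Hoeffding decomposition; location and dispersion functionals; missing at random; quantiles.

**Mathematics Subject Classification:** 62F35, 62G20.

## 1. Introduction

A sample with missing responses often contains outliers too. Imputation can then make matters worse, since one atypical observation may enter many imputed values. Procedures that limit this propagation discard some information, and one would like to know how much.

Suppose that a covariate vector $\mathbf x$ is always recorded, and that the response $y$ is recorded when an indicator $a$ equals one. We consider the model

$$y=g(\mathbf x,\boldsymbol\beta_0)+u,\qquad u\text{ independent of }(\mathbf x,a),\tag{1}$$

where the laws of $u$ and $(\mathbf x,a)$ are unspecified. Responses are then missing at random. The target is $T(F_0)$, where $F_0$ is the distribution of $y$.

Sued and Yohai (2013), hereafter SY, estimated $F_0$ by adding every residual to every fitted value. For the median, their lower bound for the breakdown point is at best $1-1/\sqrt2$. Statti, Sued and Yohai (2018), hereafter SSY, imputed only the missing responses. Their bound is higher, and can approach $1/2$ when few responses are missing. Their Sec. 6 compares the two asymptotic variances numerically, for the Tukey functional in a Gaussian model, and finds a small loss.

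The direction of this comparison is well understood. Müller, Schick and Wefelmeyer (2006) showed in several regression models that full imputation usually beats partial imputation. Müller (2009) constructed efficient fully imputed estimators of smooth linear functionals under independent, centered errors. We know of no earlier distribution-free bound on the size of the loss.

We give such bounds, in the spirit of the bound of Hodges and Lehmann (1956) for the Wilcoxon test. The main tool is an inequality whose complete-data form is the following. Let $z$ and $u$ be independent. Let $\psi$ be bounded, odd, nondecreasing and concave on $[0,\infty)$, with $\mathrm E\psi(z+u)=0$. Then

$$\operatorname{Var}\mathrm E[\psi(z+u)\mid z]+\operatorname{Var}\mathrm E[\psi(z+u)\mid u]\ \ge\ \tfrac23\operatorname{Var}\psi(z+u).\tag{2}$$

Thus the additive part of the Hoeffding (1948) decomposition carries at least two thirds of the variance. For the sign function and continuous laws, (2) follows from the bounds of Birnbaum and Klose (1957) for the Mann–Whitney variance. We use their variational inequality for quantiles. For general $\psi$ we use a different argument, based on the counting of triples in a tournament due to Kendall and Babington Smith (1940).

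Sec. 2 recalls the estimators, and Sec. 3 reduces their efficiency to two variance components. Sec. 4 contains the lower bounds and their sharpness. Sec. 5 shows that three of the functionals in SSY admit no positive bound, and Sec. 6 concludes. All proofs are in the Appendix.

## 2. Two estimators of the distribution of $y$

Let $(\mathbf x_i,a_i,y_i)$, $1\le i\le n$, be an i.i.d. sample from (1), and let $\eta=\mathrm P(a=1)\in(0,1]$. Write $\mathrm E_1$ for expectation given $a=1$, $K_0$ for the law of $u$, and $z=g(\mathbf x,\boldsymbol\beta_0)$. Any intercept is included in $u$.

Given a regression estimator $\widehat{\boldsymbol\beta}_n$, put $\widehat z_j=g(\mathbf x_j,\widehat{\boldsymbol\beta}_n)$. Let $\widehat K_n$ be the empirical distribution of the residuals $y_i-\widehat z_i$ with $a_i=1$. The estimators of SY and SSY are, respectively,

$$\widetilde F_n(t)=\frac1n\sum_{j=1}^n\widehat K_n(t-\widehat z_j),\qquad
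\widehat F_n(t)=\frac1n\sum_{j=1}^n\big\{a_jI(y_j\le t)+(1-a_j)\widehat K_n(t-\widehat z_j)\big\}.$$

We denote the asymptotic variances of $T(\widetilde F_n)$ and $T(\widehat F_n)$ by $\tau^2_{\rm SY}$ and $\tau^2_{\rm SSY}$.

## 3. Asymptotic properties

We use three assumptions.

**A0.** In a neighborhood of $\boldsymbol\beta_0$, the function $g$ is continuously differentiable in $\boldsymbol\beta$, and its gradient has a square integrable envelope. The gradient $\dot g$ at $\boldsymbol\beta_0$ has nonsingular covariance given $a=1$. The law $K_0$ has an absolutely continuous density $k_0$ with finite Fisher information.

Put $\ell=-k_0'/k_0$, $\ \mathbf s=a\,\ell(u)(\dot g-\mathrm E_1\dot g)$ and $\mathbf J=\mathrm E[\mathbf s\mathbf s^{\rm t}]$.

**A1.** The estimator $\widehat{\boldsymbol\beta}_n$ is asymptotically linear, with a square integrable influence function $\boldsymbol\xi$ satisfying

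$$\mathrm E[\boldsymbol\xi\mid\mathbf x,a]=\mathrm E[\boldsymbol\xi\mid u,a]=0,\qquad \mathrm E[\boldsymbol\xi\mathbf s^{\rm t}]=\mathbf I.$$

**A2.** The functional $T$ is Hadamard differentiable at $F_0$ in the supremum norm, tangentially to continuous functions vanishing at $\pm\infty$, with derivative $H\mapsto-\int H\,dh$. Its influence function $h$ has bounded variation, and $\mathrm Eh(y)=0<\mathrm Eh^2(y)$.

The identities in A1 express regularity. The *efficiency of the regression estimator* is the largest $e\in(0,1]$ such that $e\,\mathrm E[\boldsymbol\xi\boldsymbol\xi^{\rm t}]\le\mathbf J^{-1}$. The influence function of MM-estimators, given in SY, satisfies these identities. The tuning used in SSY gives $e\approx0.85$ at normal errors.

Under A0, assumption A2 holds for a quantile at which $F_0$ has positive density. It also holds for a trimmed mean whose two trimming quantiles are unique.

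Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(K_0)$. Define

$$A(z)=\int h(z+u)\,dK_0(u),\qquad v_z(u)=h(z+u)-A(z).$$

Averaging over $z$ gives two functions of $u$, namely $B=\mathrm Ev_z$ and $B_1=\mathrm E_1v_z$. The two variance components are

$$V=\mathrm EA^2(z)+\|B\|^2/\eta,\qquad W=\mathrm E_1\|v_z-B_1\|^2.\tag{3}$$

Finally, put

$$\phi_0=A(z)+aB(u)/\eta,\qquad \chi=a\{v_z(u)-B_1(u)\},$$

$$\mathbf d=\mathrm E[h(y)\ell(u)(\dot g-\mathrm E_1\dot g)],\qquad \mathbf c=\mathrm E[(1-a)h(y)\ell(u)(\dot g-\mathrm E_1\dot g)].$$

The first lemma is essentially known from SY, SSY and Müller (2009). We include it to cover influence functions with corners.

**Lemma 1.** *Assume A0–A2. Then $T(\widehat F_n)$ and $T(\widetilde F_n)$ are asymptotically linear, with influence functions*

$$\phi_{\rm SSY}=\phi_0+\chi+\mathbf c^{\rm t}\boldsymbol\xi,\qquad \phi_{\rm SY}=\phi_0+\mathbf d^{\rm t}\boldsymbol\xi.$$

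*The efficient influence function in model (1) is $\phi^*=\phi_0+\mathbf d^{\rm t}\mathbf J^{-1}\mathbf s$, with variance $\tau_*^2=V+\mathbf d^{\rm t}\mathbf J^{-1}\mathbf d$.*

By the convolution theorem, no regular estimator has asymptotic variance below $\tau_*^2$ (van der Vaart 1998, Theorem 25.20). We therefore define

$$\mathrm{EFF}=\tau_*^2/\tau^2_{\rm SSY}.$$

The ratio $\tau^2_{\rm SY}/\tau^2_{\rm SSY}$ studied in SSY is at least EFF, and equals it when $e=1$ or $\mathbf d=0$.

**Lemma 2.** *Assume A0–A2 and $V>0$; the latter is automatic if $h$ is monotone. Then*

$$\mathrm{EFF}\ \ge\ e\,\frac{V}{V+\eta W}.$$

## 4. Lower bounds for the efficiency

Call $\psi$ a *concave score* if it is bounded, odd, nondecreasing and concave on $[0,\infty)$. The sign function and Huber's score are examples.

**Theorem 1.** *Assume A0–A2, and suppose that $h(y)=\psi(y-\mu)$ for some $\mu$ and some concave score $\psi$. Then $V\ge2W$, and*

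$$\mathrm{EFF}\ \ge\ \frac{2e}{2+\eta}\ \ge\ \frac{2e}3.$$

**Remark 1.** Without any symmetry of $F_0$, the theorem covers the median and M-functionals with a concave score and fixed scale. When $F_0$ is symmetric, it also covers all trimmed means and the Huber functional with estimated scale. The inequality $V\ge2W$ needs only independence and $\mathrm E\psi(y-\mu)=0$. For $\eta=1$ it is (2).

For quantiles the worst case can be found exactly. Let

$$\omega(r)=\begin{cases}r+r^2-\frac23(2r)^{3/2},&0\le r\le1/2,\\ 1/12,&r\ge1/2,\end{cases}
\qquad
\mathcal E(p,\eta)=1-\frac{\eta\,\omega\big(\min(p,1-p)/\eta\big)}{p(1-p)}.$$

**Theorem 2.** *Let $T$ be the $p$-quantile, $0<p<1$, and assume A0–A2.*

*(a) $\mathrm{EFF}\ge e\,\mathcal E(p,\eta)$.*

*(b) For $e=1$ and each $p,\eta$, the infimum of EFF is $\mathcal E(p,\eta)$, already over linear models with one covariate.*

*(c) If $\eta/2\le p\le1-\eta/2$, there is such a model in which*

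$$\mathrm{EFF}=\frac{\tau^2_{\rm SY}}{\tau^2_{\rm SSY}}=1-\frac{\eta}{12p(1-p)}$$

*for every regression estimator satisfying A1.*

For the median the worst case is $1-\eta/3$, so the constant $2/3$ in Theorem 1 and in (2) is optimal. For fixed $\eta$ and $e=1$, the best constant in Theorem 1 lies between $2/(2+\eta)$ and $1-\eta/3$. These differ by less than $0.034$.

**Table 1.** Worst-case efficiencies for $e=1$.

| | $\eta=0.25$ | $\eta=0.5$ | $\eta=0.75$ | $\eta=1$ |
|---|---|---|---|---|
| Concave scores (lower bound) | 0.889 | 0.800 | 0.727 | 0.667 |
| Median (exact) | 0.917 | 0.833 | 0.750 | 0.667 |
| Lower quartile (exact) | 0.889 | 0.778 | 0.674 | 0.590 |
| Lower decile (exact) | 0.770 | 0.604 | 0.506 | 0.440 |

**Remark 2.** Ordinary models come close to the bound. In Model 1 of SSY, $z$ and $u$ are normal with variances 27 and 16. If $\eta=1$, then $\mathbf d=0$ for the median, whose efficiency is

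$$\frac2\pi\Big(\arcsin\frac{27}{43}+\arcsin\frac{16}{43}\Big)\approx0.675.$$

At the least favorable model, the loss cannot be reduced without raising the gross-error sensitivity. Here this means the essential supremum of the absolute influence function.

**Corollary 1.** *Take the model constructed for Theorem 2(c) with $p=1/2$. Among regular asymptotically linear estimators of the median, $T(\widehat F_n)$ has the smallest gross-error sensitivity. Every such estimator with that sensitivity has efficiency exactly $1-\eta/3$.*

At an asymmetric $F_0$, the influence function of a trimmed mean need not be odd about any point. A refinement of the proof of Theorem 1 still gives a bound.

**Theorem 3.** *Let $T$ be the $\alpha$-trimmed mean, $0<\alpha<1/2$, and assume A0–A2. Then*

$$\mathrm{EFF}\ \ge\ e\left\{1-\frac{(\sqrt{2-2\alpha}-1+2\alpha)^2}{6\alpha}\right\}.$$

The expression in braces exceeds $0.511$, $0.631$ and $0.649$ for $\alpha=0.1$, $0.2$ and $0.25$, respectively. It tends to $2/3$ as $\alpha\to1/2$. We do not claim that it is sharp, and it is uninformative for $\alpha$ below about $0.035$.

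## 5. Functionals with no positive lower bound

Besides the median and the 10% trimmed mean, SSY consider three robust functionals. The dispersion SS is the S-scale based on the bisquare loss, with constant $1.547$ and level $1/2$. The location functionals HU and TU are the Huber and bisquare M-functionals, with constants $1.37$ and $3.44$, standardized by SS.

**Theorem 4.** *Let $T$ be SS, HU or TU. For every $\eta\in(0,1]$ and $\varepsilon>0$, there is a linear model with one covariate, satisfying A0 and A2, in which $\mathrm{EFF}<\varepsilon$ whenever $e=1$. The indicator $a$ can be taken independent of $(\mathbf x,u)$.*

The response distributions in the proof are multimodal. For HU they are necessarily asymmetric, by Theorem 1. Thus estimating the scale can destroy the guarantee that the Huber functional enjoys with a fixed scale.

## 6. Conclusions

For a concave score and an efficient regression fit, no regular estimator can remove more than one third of the asymptotic variance of the SSY estimator. For the median, the largest removable fraction is exactly $\eta/3$. Of the five robust functionals in SSY, the median and the 10% trimmed mean have positive worst-case efficiency, and the other three do not.

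We have not determined the best constant in Theorem 1 for fixed $\eta<1$. We also do not know whether $2/3$ is a lower bound for all trimmed means at asymmetric distributions.

## Appendix: Proofs

### Proof of Lemma 1

Finite Fisher information gives $\int|k_0'|<\infty$, so $k_0$ is bounded and uniformly continuous. Consider the functions $aI\{y-g(\mathbf x,\boldsymbol\beta)\le t\}$, with $t\in\mathbb R$ and $\boldsymbol\beta$ near $\boldsymbol\beta_0$. The bound on $k_0$ and the envelope in A0 give this class polynomial bracketing numbers, so it is Donsker. Hence, uniformly in $t$,

$$\widehat K_n(t)-K_0(t)=\frac1{n\eta}\sum_i a_i\{I(u_i\le t)-K_0(t)\}+k_0(t)(\mathrm E_1\dot g)^{\rm t}(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_0)+o_P(n^{-1/2}).$$

In the definition of $\widehat F_n$, write $\widehat K_n=K_0+(\widehat K_n-K_0)$. Expand the first part to first order in $\widehat{\boldsymbol\beta}_n$. In the second part, $\sqrt n(\widehat K_n-K_0)$ converges to a tight process with uniformly continuous paths. The weakly convergent measure $n^{-1}\sum_j(1-a_j)\delta_{\widehat z_j}$ can therefore be replaced by its limit, uniformly in $t$.

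This gives a uniform linear expansion of $\widehat F_n(t)-F_0(t)$ with influence function

$$ah(y)+(1-a)A(z)+\frac a\eta\{B(u)-\eta B_1(u)\}+\mathbf c^{\rm t}\boldsymbol\xi,$$

computed for $h=I(\cdot\le t)-F_0(t)$. Here we used $\mathrm E[h(y)\ell(u)\mid\mathbf x,a]=-k_0(t-z)$. The displayed expression equals $\phi_0+\chi+\mathbf c^{\rm t}\boldsymbol\xi$ and is linear in $h$. The functional delta method gives the claim for $T(\widehat F_n)$. The proof for $\widetilde F_n$ is the same.

The scores of model (1) have the form

$$f_1(\mathbf x,a)+a\{f_2(u)+\ell(u)\dot g^{\rm t}\mathbf t\},$$

with $f_1,f_2$ centered. By A2, the corresponding derivative of $T(F_0)$ is $\mathrm E[h(y)\{f_1+f_2+\ell\dot g^{\rm t}\mathbf t\}]$. The inner products of $\phi^*$ with the three terms of the score are

$$\mathrm E[Af_1],\qquad \langle B,f_2\rangle,\qquad \{\langle B,\ell\rangle\mathrm E_1\dot g+\mathbf d\}^{\rm t}\mathbf t.$$

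These are the three terms of the derivative. Since $\phi^*$ lies in the closed span of the scores, it is the efficient influence function. Its three summands are orthogonal, which gives $\tau_*^2$. ∎

### Proof of Lemma 2

If $h$ is monotone, all the $v_z$ are centered and monotone in the same direction. Then $V=0$ would force $A=0$ and $v_z=0$ almost surely, contrary to A2.

Reparametrize so that $\mathbf J=\mathbf I$. Each of $\chi,\mathbf s,\boldsymbol\xi$ has mean zero given $(\mathbf x,a)$ and given $(u,a)$, so each is orthogonal to $\phi_0$. Also $\mathrm E\chi^2=\eta W$ and $\boldsymbol\kappa:=\mathrm E[\chi\mathbf s]=\mathbf d-\mathbf c$.

Write $\chi=\boldsymbol\kappa^{\rm t}\mathbf s+\chi'$ and $\boldsymbol\xi=\mathbf s+\boldsymbol\xi'$. Both remainders are orthogonal to $\mathbf s$, and $\mathrm E[\boldsymbol\xi'\boldsymbol\xi'^{\rm t}]\le\rho^2\mathbf I$ with $\rho^2=1/e-1$. Thus

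$$\phi_{\rm SSY}-\phi^*=\chi'+(\mathbf d-\boldsymbol\kappa)^{\rm t}\boldsymbol\xi'$$

is orthogonal to $\phi^*$. By the triangle inequality and two applications of Cauchy–Schwarz, its $L^2$ norm is at most

$$(\mathrm E\chi'^2)^{1/2}+\rho|\boldsymbol\kappa|+\rho|\mathbf d|
\le\Big(\frac{\eta W}e\Big)^{1/2}+\rho|\mathbf d|
\le\Big(\frac{\eta W}{eV}+\rho^2\Big)^{1/2}\tau_*.$$

Therefore $\tau^2_{\rm SSY}\le e^{-1}(1+\eta W/V)\tau_*^2$. ∎

### An inequality for antisymmetric kernels

When $|D|=1$, the next lemma is the classical bound for the variance of the scores in a tournament.

**Lemma 3.** *Let $u,u'$ be i.i.d., and let $D(u,u')=-D(u',u)$ with $|D|\le1$. Then*

$$3\,\mathrm E\big(\mathrm E[D\mid u]\big)^2\le1-(1-\mathrm E|D|)^2.$$

*Proof.* For $t_1,t_2,t_3\in[-1,1]$,

$$-\sum_{i<j}t_it_j+\frac13\sum_{i<j}(1-|t_i|)(1-|t_j|)\le1.$$

Indeed, on each orthant the left side is affine in each variable, so it suffices to check $t_i\in\{0,\pm1\}$. With at most one zero, the first term is at most one and the second vanishes. With at least two zeros, the first vanishes and the second is at most one.

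Take $t_1=D(u_1,u_2)$, $t_2=D(u_2,u_3)$ and $t_3=D(u_3,u_1)$, with $u_1,u_2,u_3$ i.i.d. The first term has expectation $3\mathrm E(\mathrm E[D\mid u])^2$. The second has expectation $\mathrm E(\mathrm E[1-|D|\mid u])^2\ge(1-\mathrm E|D|)^2$. ∎

### Proof of Theorem 1

Absorb $\mu$ into $z$. We compare every $v_z$ with the single function

$$b(u)=\int\psi(u-u')\,dK_0(u').$$

It has mean zero and depends on neither the design nor the missing mechanism. Put $Q(z)=A^2(z)+2\langle v_z,b\rangle$. We prove that, for every real $z$,

$$\text{(i) } Q(z)\ge\|b\|^2+2\|v_z-b\|^2,\qquad
\text{(ii) } \|v_z-b\|\le\|b\|,\qquad
\text{(iii) } Q(z)\ge2\|b\|^2.$$

Fix $z$. Let $u,u'$ be independent with law $K_0$, and write $y=z+u$, $y'=z+u'$.

*Proof of (i).* The kernel

$$C(u,u')=\psi(y)-\psi(y')-\psi(y-y')$$

is antisymmetric, and $\mathrm E[C\mid u]=v_z(u)-b(u)$. The numbers $y,-y',y'-y$ sum to zero. Up to order and a common sign they are therefore $s,t,-(s+t)$, with $s,t\ge0$. Since $\psi$ is nondecreasing and subadditive on $[0,\infty)$,

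$$|C|=\psi(s)+\psi(t)-\psi(s+t)\le\min\{|\psi(y)|,|\psi(y')|,|\psi(y-y')|\}.\tag{4}$$

Let $r(u)=|\psi(z+u)|$, and write $C=\int_0^\infty D_\lambda\,d\lambda$ with $D_\lambda=\operatorname{sign}(C)I(|C|>\lambda)$. By (4), $D_\lambda$ vanishes unless both $r(u)$ and $r(u')$ exceed $\lambda$. Lemma 3, applied to the law of $u$ given $r(u)>\lambda$, yields

$$3\|\mathrm E[D_\lambda\mid u]\|^2\le\mathrm P(r>\lambda)^3.$$

Minkowski's inequality now gives

$$\sqrt3\,\|v_z-b\|\le\int_0^\infty\mathrm P(r>\lambda)^{3/2}d\lambda\le\mathrm Er.$$

Hence $3\|v_z-b\|^2\le\mathrm Er^2=A^2(z)+\|v_z\|^2$. This proves (i), because

$$Q(z)=A^2(z)+\|v_z\|^2+\|b\|^2-\|v_z-b\|^2.$$

*Proof of (ii).* By symmetrization,

$$2\langle v_z,b\rangle=\mathrm E\big[\{\psi(y)-\psi(y')\}\psi(y-y')\big].\tag{5}$$

The two factors have the same sign, and (4) gives $|\psi(y)-\psi(y')|\le2|\psi(y-y')|$. Thus

$$2\langle v_z,b\rangle\ge\tfrac12\mathrm E\{\psi(y)-\psi(y')\}^2=\|v_z\|^2,$$

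which is (ii).

*Proof of (iii).* By (5), $Q(z)-\mathrm E\psi^2(y-y')=\mathrm EN$, where

$$N=\{\psi(y)-\psi(y-y')\}\{\psi(y')-\psi(y'-y)\}.$$

Now let $s=\min(|y|,|y'|)$ and $t=\max(|y|,|y'|)$, and let $\psi'$ be the right derivative. If $yy'>0$, concavity and subadditivity give

$$N=\{\psi(t)-\psi(t-s)\}\{\psi(s)+\psi(t-s)\}\ge s\psi'(t)\psi(t).$$

If $yy'<0$, they give

$$N=-\{\psi(t+s)-\psi(t)\}\{\psi(t+s)-\psi(s)\}\ge-s\psi'(t)\psi(t).$$

If $yy'=0$, then $N=0$.

The function $\varphi(t)=\psi'(t)\psi(t)/t$ is nonnegative and nonincreasing on $(0,\infty)$. Setting $\varphi(0)=0$, we have in all cases

$$N\ge yy'\min\{\varphi(|y|),\varphi(|y'|)\}.$$

The right side is bounded in absolute value by $\sup\psi^2$. By Fubini's theorem, its expectation is

$$\int_0^\infty\big(\mathrm E[y\,I\{\varphi(|y|)>\lambda\}]\big)^2d\lambda\ge0.$$

Thus $Q(z)\ge\mathrm E\psi^2(u-u')$. The projection of $\psi(u-u')$ on additive functions is $b(u)-b(u')$, so $\mathrm E\psi^2(u-u')\ge2\|b\|^2$. This proves (iii).

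*Conclusion.* Let $z$ be random again, and put $W'=\mathrm E_1\|v_z-b\|^2$. Then $W\le W'\le\|b\|^2$, by (ii). Also $\|B\|^2/\eta\ge2\langle B,b\rangle-\eta\|b\|^2$. Using (i) when $a=1$ and (iii) when $a=0$, we obtain

$$V\ge\mathrm EQ(z)-\eta\|b\|^2\ge2\eta W'+2(1-\eta)\|b\|^2\ge2W.$$

Lemma 2 completes the proof. ∎

### Proof of Theorem 2

By reflection, assume $p\le1/2$. Let $\theta=T(F_0)$. Multiplying $h$ by a constant does not change EFF, so take $h(y)=I(y\le\theta)-p$.

(a) For a nonnegative function $H$ on $[0,1]$ with integral $r$, put $\Lambda(H)=\int_0^1(H^2+2tH)\,dt$. The variational inequality behind the bounds of Birnbaum and Klose is

$$\Lambda(H)\ge r+r^2-\omega(r).\tag{6}$$

To verify it, choose $\gamma$ so that $(\gamma-t)_+$ has integral $r$. Thus $\gamma=\sqrt{2r}$ if $r\le1/2$, and $\gamma=r+1/2$ otherwise. This function minimizes $H^2+2tH-2\gamma H$ pointwise over $H\ge0$. Substituting it gives equality in (6).

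Let $w=K_0(\theta-z)$. The variable $K_0(u)$ is uniform, and $I(y\le\theta)=I\{K_0(u)\le w\}$ almost surely. Put $H(t)=\mathrm P(w\ge t)$ and $H_1(t)=\mathrm P(w\ge t\mid a=1)$. Then $\int H=p$ and $r_1:=\int H_1\le p/\eta$. From (3),

$$V=\eta\Lambda(H/\eta)-p^2(1+1/\eta),\qquad W=r_1+r_1^2-\Lambda(H_1).$$

The function $\omega$ is nondecreasing, since $\omega'(r)=(1-\sqrt{2r})^2$ on $[0,1/2]$. Applying (6) twice gives

$$V\ge p(1-p)-\eta\,\omega(p/\eta),\qquad W\le\omega(p/\eta).\tag{7}$$

Lemma 2 proves (a).

For sharpness, we choose the missing mechanism so that both inequalities in (7) are equalities. Take the model $y=\beta_0x+u$ with $\beta_0=1$ and $k_0(u)=\cos^2(\pi u/2)I(|u|\le1)$. This density has Fisher information $\pi^2$. In both designs below $\theta=0$, the density of $F_0$ is positive at zero, and $\mathrm E[h(y)\ell(u)\mid x,a]=-k_0(x)$.

(c) Suppose $p\ge\eta/2$. Given $a=1$, let $x$ have density $k_0$. Let $\mathrm P(a=0,x=-2)=p-\eta/2$, and put $x=2$ in the remaining missing cases. On $(0,1)$ we have

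$$H_1(t)=1-t,\qquad H(t)/\eta=p/\eta+1/2-t.$$

Thus equality holds twice in (7). Since $k_0$ is even and vanishes at $\pm2$, we have $\mathbf c=\mathbf d=0$. Lemma 1 gives $\tau_*^2=\tau^2_{\rm SY}=V$ and $\tau^2_{\rm SSY}=V+\eta W=p(1-p)$.

(b) It remains to treat $p<\eta/2$. Put $\gamma=\sqrt{2p/\eta}$, and let $M$ be large. Given $a=1$, let $x$ have density $k_0$ on $[-K_0^{-1}(\gamma),1]$, mass $1/M$ at $M$, and its remaining mass at $2$. Given $a=0$, let $x=2$.

Then $H_1=H/\eta=(\gamma-t)_+$ on $(0,1)$, so equality again holds twice in (7). Here $\mathbf c=0$. As $M\to\infty$, $\mathbf d$ stays bounded and $\mathbf J\to\infty$. Hence $\mathrm{EFF}\to\mathcal E(p,\eta)$. ∎

### Proof of Corollary 1

We adapt the usual argument for the minimal sensitivity of the median (Hampel 1974). Rescale so that $h=\operatorname{sign}$. In the model of Theorem 2(c),

$$\phi^*=2K_0(x)-1+a\{2K_0(u)-1\},$$

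$$\phi_{\rm SSY}=a\operatorname{sign}(y)+(1-a)\operatorname{sign}(x)=\operatorname{sign}(\phi^*).$$

The influence function $\phi$ of any regular asymptotically linear estimator projects onto $\phi^*$ in the tangent space (Bickel et al. 1993, Sec. 3.3). Therefore

$$\mathrm E[\phi\phi^*]=\mathrm E[\phi_{\rm SSY}\phi^*]=\mathrm E|\phi^*|.$$

It follows that $\operatorname{ess\,sup}|\phi|\ge1$. Since $\phi^*\ne0$ almost surely, equality forces $\phi=\phi_{\rm SSY}$. ∎

### Proof of Theorem 3

After an affine change, the trimming quantiles are $\pm1$. We may then take $h=\psi-M$, where $\psi(t)=\max\{-1,\min(t,1)\}$ and $M=\mathrm E\psi(y)$. The two tails have equal mass, so $M=\mathrm E[yI(|y|\le1)]$. By reflection, assume $M\ge0$.

Put $\sigma^2=\operatorname{Var}\psi(y)$ and $W^*=\mathrm E\|v_z-B\|^2$. The latter is the interaction variance of $\psi(z+u)$, so it is symmetric in $z$ and $u$. Since $V\ge\sigma^2-W^*$ and $\eta W\le W^*$, Lemma 2 gives

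$$\mathrm{EFF}\ge e(1-W^*/\sigma^2).\tag{8}$$

The function $\Delta(t)=1-|\psi(t)|=(1-|t|)_+$ is positive definite. It defines a seminorm on measures by $|P|_\Delta^2=\iint\Delta(s-t)\,dP(s)\,dP(t)$, which is at most one on probability measures. Let $R$ be the law of $z$. Since $tI(|t|\le1)\le\Delta(t-1)$, Cauchy–Schwarz gives

$$M\le\mathrm E\Delta\{z-(1-u)\}\le|R|_\Delta|K_0|_\Delta.$$

The following bound for $W^*$ uses only independence. Exchanging $z$ and $u$ if necessary, we may therefore assume $|K_0|_\Delta^2\ge M$.

Fix $z$, and take $b,C,r$ as in the proof of Theorem 1. For $s,t\ge0$,

$$\psi(s)+\psi(t)-\psi(s+t)\le\psi(s)\psi(t)\psi(s+t).$$

Indeed, the left side is zero if $s+t\le1$, and $\psi(s+t)=1$ otherwise. Consequently $C=r(u)r(u')D(u,u')$, where $D$ is antisymmetric and $|D|\le1-\Delta(u-u')$.

Let $\bar r=\int r\,dK_0$. If $\bar r=0$, then $v_z=b$. Otherwise define the probability measure $d\nu=r\,dK_0/\bar r$. Using $r^2\le r$ and applying Lemma 3 under $\nu$, we get

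$$3\|v_z-b\|^2\le\bar r^3(1-|\nu|_\Delta^4).$$

Now $K_0=\bar r\nu+(1-\bar r)\nu'$ for some probability measure $\nu'$. By convexity,

$$M^2\le|K_0|_\Delta^4\le\bar r|\nu|_\Delta^4+1-\bar r.$$

Together these give $3\|v_z-b\|^2\le(1-M^2)\bar r^2$. Averaging over $z$,

$$3W^*\le(1-M^2)\,\mathrm E\psi^2(y)=(1-M^2)(\sigma^2+M^2).$$

Finally, put $\gamma=1-2\alpha$ and $t=\gamma+M^2$. Cauchy–Schwarz on $\{|y|\le1\}$ gives $\mathrm E\psi^2(y)\ge1-\gamma+M^2/\gamma$, that is, $\sigma^2\ge(1-\gamma)t/\gamma$. Hence

$$\frac{3W^*}{\sigma^2}\le\frac{(1+\gamma-t)(t-\gamma^2)}{(1-\gamma)t}\le\frac{(\sqrt{1+\gamma}-\gamma)^2}{1-\gamma},$$

where the last step is the arithmetic–geometric mean inequality. Insert this in (8). ∎

### Proof of Theorem 4

We first make $V/(V+\eta W)$ small with discrete errors, and then smooth them. Let $x=\pm1$ with probabilities $(1\pm\zeta)/2$, where $\zeta>0$ is small. Let $\varsigma$ be an independent fair sign, and put $u=(1-\lambda)\varsigma$ and $y=x+u$. Take $a$ independent of $(x,u)$. At $\lambda=0$, the response has mass $1/2$ at zero and masses $(1\pm\zeta)/4$ at $\pm2$.

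*Step 1: the dispersion.* Put $w(t)=(1-t^2)_+^3$ and $G(\mu,L)=\mathrm Ew((y-\mu)/L)$. The dispersion is $L_\lambda/1.547$, where $L_\lambda$ is the smallest $L$ with $\max_\mu G(\mu,L)\ge1/2$.

For $0\le t\le1$ we have $w(t)\le1-t^2$ and $w(1-t)=t^3(2-t)^3\le27t^2/16$. At $\lambda=0$ it follows that

$$G(\pm2t,2)\le\frac12-t^2\Big\{\frac12-\frac{27}{64}(1+\zeta)\Big\}.$$

For $t>1$, $G(\pm2t,2)\le(1+\zeta)/4$. So, for small $\zeta$, the function $G(\cdot,2)$ has a unique, nondegenerate maximum at zero, with value $1/2$.

We claim that $L_\lambda\to2$ as $\lambda\downarrow0$. For fixed $L>2$, $G(0,L)>1/2$ when $\lambda$ is small. For fixed $L<2$ and small $\lambda>0$, uniform convergence and monotonicity in $L$ give $G(\mu,L)<1/2$ outside any fixed neighborhood of zero. Inside a sufficiently small neighborhood, the outer atoms have weight zero, and the inner atoms $\pm\lambda$ cannot both have weight one. Thus $G(\mu,L)<1/2$ there too, which proves the claim.

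Since $w$ is $C^2$ with compact support, the maximizer $\mu_\lambda$ of $G(\cdot,L_\lambda)$ is unique and nondegenerate for small $\lambda>0$, and $\mu_\lambda\to0$. Put $D_\lambda=\partial_LG(\mu_\lambda,L_\lambda)$. The inner atoms make $D_\lambda$ positive. Moreover $D_\lambda\to0$, because $tw'(t)$ vanishes at $0$ and $\pm1$.

By implicit differentiation, the influence function of $L$ is

$$h_L(y)=\big\{\tfrac12-w((y-\mu_\lambda)/L_\lambda)\big\}/D_\lambda.$$

At each of the four values of $(x,\varsigma)$ we have $2D_\lambda h_L(y)\to x\varsigma$. For the function $x\varsigma$, formula (3) gives $V=\zeta^2/\eta$ and $W=1-\zeta^2$. Therefore

$$\frac V{V+\eta W}\longrightarrow\frac{\zeta^2}{\zeta^2+\eta^2(1-\zeta^2)}\qquad\text{as }\lambda\downarrow0.\tag{9}$$

*Step 2: the location functionals.* Let $M(\zeta,l)$ be the M-functional with fixed cutoff $l$, evaluated at $\lambda=0$. The limiting cutoff is $l_0=2k/1.547$, where $k$ is the tuning constant. We show that for small $\zeta>0$ the optimizer is unique and nondegenerate, and that $\partial_lM(\zeta,l_0)\ne0$.

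For HU, $l_0<2$. The outer atoms lie strictly beyond the cutoff, and the estimating equation gives $M(\zeta,l)=\zeta l$ for $l$ near $l_0$.

For TU, put $X=4/l^2$, so that $X\approx0.202$ at $l_0$. At $\zeta=0$, any maximizer of $G(\cdot,l_0)$ lies in $[-2,2]$. On this interval, with $t=\mu/l_0$,

$$2G(\mu,l_0)=\text{const}-(6-18X+15X^2)t^2+(6-15X)t^4-2t^6.$$

Both coefficients in parentheses lie between $2.9$ and $3$, and $t^2<0.21$. Hence zero is the unique maximizer and is nondegenerate. Implicit differentiation gives

$$\partial_\zeta M(0,l)=\frac{2(1-X)^2}{2-6X+5X^2}.$$

The derivative of this expression in $X$ is $4(1-X)(1-2X)/(2-6X+5X^2)^2\ne0$. Since $M(0,l)=0$ near $l_0$, it follows that $\partial_lM(\zeta,l_0)\ne0$ for small $\zeta>0$.

By the chain rule, the influence function of HU or TU is the fixed-scale influence function plus a multiple of $h_L$. As $\lambda\downarrow0$, the first term stays bounded and the coefficient of $h_L$ has a nonzero limit. Since $D_\lambda\to0$, (9) holds for HU and TU as well. Choose $\zeta$, and then $\lambda$, so that $V/(V+\eta W)<\varepsilon$.

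*Step 3: smoothing.* Add independent $N(0,\sigma^2)$ noise to $u$. Then A0 holds. For small $\sigma$, the optimizers remain unique and the estimating equations retain a nonsingular Jacobian. The implicit function theorem gives A2.

As $\sigma\downarrow0$, the influence function converges uniformly to that of the discrete model, and its Lipschitz constant stays bounded. Thus $V$ and $W$ converge, and integration by parts shows that $\mathbf c$ and $\mathbf d$ stay bounded. The Fisher information of $u$ tends to infinity, so $\mathbf J\to\infty$. When $e=1$, the regression terms in Lemma 1 therefore vanish in $L^2$. Hence EFF tends to the value of $V/(V+\eta W)$ in the discrete model, which is below $\varepsilon$. ∎
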